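# GroupRep: Representation Learning for Every Group of Tasks in Multi-Task Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation learning lowers the regret of $T$ concurrent $d$-dimensional linear bandits when all reward parameters lie in one subspace of known dimension $r$. For many tasks and general action sets, the best published regret over $N$ rounds is $\widetilde O(T\sqrt{drN})$. For arbitrary fixed action sets, we improve this rate and remove the structural assumption. Our algorithm, GroupRep, is given no information about how the tasks are related. With high probability, simultaneously for every $r$ and every group of $m\ge dr$ tasks whose parameters have rank at most $r$, the regret of the group is $\widetilde O(m(r+d^{1/2}r^{1/4})\sqrt N)$. The tasks outside the group may be arbitrary. The guarantee extends to smaller groups, down to $\widetilde O(d\sqrt N)$ for each single task, and to groups of approximately low rank. A lower bound shows that the rate $r+d^{1/2}r^{1/4}$ is optimal for a guarantee of this kind, up to logarithmic factors. The algorithm is not computationally efficient.

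## 1. Introduction

Multi-task representation learning pools data from related tasks to find a few features that explain all of them. In linear bandits, it allows each task to explore $r$ directions instead of $d$. The benchmark is to solve the $T$ tasks separately, at regret $\widetilde O(dT\sqrt N)$ [2].

Lin and Moothedath [1] recently proposed RepUCB for this problem. After substituting their definition of the noise-to-signal ratio, their Theorem 3.2 gives regret
$$\widetilde O\big(\sigma T\sqrt{drN}+\sigma^\star_{\max}\sqrt{drNT}\big).$$
Here $\sigma$ is the noise level and $\sigma^\star_{\max}$ is the largest singular value of the parameter matrix. That matrix must have known rank $r$, and the required exploration grows with its condition number and coherence. The theorem also needs $T=\Omega(dr)$, unless most rounds are spent on random exploration.

The rank of the whole matrix is a fragile measure of relatedness. Adding $d$ unrelated tasks can make it equal to $d$, however large $T$ is. The same happens when the tasks form many small-rank clusters. This paper gives a guarantee for every group of tasks in terms of that group's own size and rank.

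**Contributions:** Take unit noise and define
$$F(m,r)=mr+m\,d^{1/2}r^{1/4}+r^{1/2}(dm)^{3/4}+d\sqrt{rm}.\tag{1}$$
Theorem 3.1 constructs confidence sets that are valid for arbitrary parameters and are narrow on average over every low-rank group. Theorem 3.5 deduces that, in a single run, every group of size $m$ and rank $r$ has regret $\widetilde O(F(m,r)\sqrt N)$.

For the group of all tasks and $T\ge dr$, this gives
$$\widetilde O\big(T(r+d^{1/2}r^{1/4})\sqrt N\big).$$
This improves the bounds of [1] and [4] by a factor of order $\min\{r^{1/4},\sqrt{d/r}\}$. It needs no knowledge of $r$, no conditioning or incoherence, and no exploration distribution.

Theorem 4.1 shows that the guarantee for groups is optimal up to logarithms when $m\le d$ or $m\ge dr$. For intermediate sizes, it is within a further factor $r^{1/8}$ of optimal. The same theorem determines the minimax total regret, in these ranges, when the tasks form many unknown low-rank clusters.

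**Related Work:** Multi-task linear bandits with a shared representation were analyzed by Yang et al. [3]. The closest result for general action sets is due to Hu et al. [4], who obtain $\widetilde O(T\sqrt{drN}+d\sqrt{rTN})$ for known $r$. Their algorithm is also inefficient. It allows adversarially changing action sets, which ours does not.

On the unit ball, with diverse tasks in a single subspace, Yang et al. [5] obtain the smaller total regret $\widetilde O(Tr\sqrt N+d\sqrt{rTN})$. We do not improve that special case. Cella et al. [6] adapt to the rank under distributional assumptions on the arms. Duong et al. [7, 8] remove task diversity when tasks arrive sequentially. All these bounds depend on the rank of the whole parameter matrix.

Bandit clustering [9] treats well-separated groups with identical parameters. Outlier tasks have been studied in supervised learning [10, 11], with the related tasks in the majority. We know of no earlier bandit guarantee for all low-rank groups.

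Several of our tools are borrowed:

- The update on subspaces is Soft-Bayes [12]. Its use on subsequences follows work on long-term memory and specialists [13–15].
- The subspace check adapts precision sampling [16]. A related norm estimator for the unit ball appears in [17].
- Phased elimination [18] and determinant exchange arguments [19] are standard. Penalizing directions outside an estimated subspace follows [20].
- The lower bound combines a Gaussian prior, as in [21], with the second-moment method [22].

## 2. Problem Formulation and Notations

**Notations:** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. The letters $c,C$ denote positive absolute constants that may change between lines. The notation $\widetilde O$ hides powers of
$$\iota=\lceil\log(13d^3NTL/\delta)\rceil,$$
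where $\delta\in(0,1)$ is the failure probability and $L$ is defined below.

**Problem Setting:** In round $n\in[N]$, the learner chooses $x_{n,t}\in\mathcal X_t$ for each task $t\in[T]$. It then observes $y_{n,t}=x_{n,t}^\top\theta_t^\star+\eta_{n,t}$. A *group* is a nonempty set $S\subseteq[T]$, and its regret is
$$\mathcal R_N(S)=\sum_{t\in S}\sum_{n=1}^N\Big(\max_{x\in\mathcal X_t}x^\top\theta^\star_t-x_{n,t}^\top\theta_t^\star\Big).$$
The regret studied in [1] is $\mathcal R_N([T])$.

**Assumption 2.1.** The sets $\mathcal X_t\subset\mathbb R^d$ are known, nonempty and compact. Every action has norm at most a known $L\ge1$, and $\|\theta_t^\star\|\le1$.

**Assumption 2.2.** Given the past and the actions of round $n$, the variables $\eta_{n,t}$ are independent, centered and $1$-sub-Gaussian. Their unknown laws depend only on $(n,t,x_{n,t})$.

Neither assumption relates the parameters of different tasks. The *rank* of $S$ is the dimension of the span of its parameters. Its distance from rank $r$ is
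$$\mathcal E_r(S)=\min_{\dim B=r}\Big(\sum_{t\in S}\operatorname{dist}(\theta_t^\star,B)^2\Big)^{1/2},$$
where $B$ ranges over subspaces of $\mathbb R^d$.

## 3. GroupRep: Group-Adaptive Representation Learning for Linear Bandits

The algorithm runs in epochs indexed by $h=1,2,4,\dots$ and keeps an active set $A_t\subseteq\mathcal X_t$ for each task. In an epoch, it proposes subspaces for each task using pooled data. Each task measures how well the proposals fit, builds a confidence set, and discards poor actions.

Let $\mathcal K=\{2^j:j\ge0,\ 2^j\le d\}\cup\{d\}$ and $\mathcal G=\{1/(2k):k\in\mathcal K\}$. Fix a $1/(3dLN)$-net of the unit sphere with at most $(9dLN)^d$ points. Let $\mathcal N_k$ be the set of spans of $k$-tuples from this net, so that $\log|\mathcal N_k|\le dk\iota$.

In each epoch, task $t$ selects $4d$ actions, which form the rows of a matrix $\Phi_t$. A *sweep* plays each row $h$ times and returns $\sqrt h$ times the vector of average rewards. Its output is
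$$z=\sqrt h\,\Phi_t\theta_t^\star+\xi,$$
where $\xi$ has independent, centered, $1$-sub-Gaussian coordinates. For a subspace $B$, let $P_t(B)$ be the orthogonal projector of $\mathbb R^{4d}$ onto $\Phi_tB$. The *misfit* of $B$ is
$$s_t(B)=h\,\|(I-P_t(B))\Phi_t\theta^\star_t\|^2.$$

---

**Algorithm 1: GroupRep**

Set $A_t=\mathcal X_t$. For $h=1,2,4,\dots$, run the following steps, stopping when $N$ rounds have been played.

1. **Design.** Each task chooses the rows of $\Phi_t$ from $A_t$ so that $xx^\top\preceq\Phi_t^\top\Phi_t$ for all $x\in A_t$.

2. For each $(k,\gamma)\in\mathcal K\times\mathcal G$, using fresh samples:

   **(a) Propose.** Each task makes two sweeps $z_t,z_t'$. Starting with $\pi_1$ uniform on $\mathcal N_k$, compute for $t=1,\dots,T$ the distributions
   $$\nu_t(B)\propto\pi_t(B)\exp\big(\gamma z_t^\top P_t(B)z_t'\big),\qquad \pi_{t+1}=\frac{T\pi_t+\nu_t}{T+1}.$$
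   Draw $\widehat B_t\sim\nu_t$ and put $Q_t=\Phi_t^\top(I-P_t(\widehat B_t))\Phi_t$.

   **(b) Certify.** Each task computes the bound $\widehat s_t$ on $s_t(\widehat B_t)$ given by Lemma 3.4.

   **(c) Fit.** Each task chooses $b_1,\dots,b_{4k}\in A_t$ such that
   $$xx^\top\preceq4Q_t+\sum_jb_jb_j^\top\quad\text{for all }x\in A_t.\tag{2}$$
   It plays each $b_j$ for $\lceil dh/k\rceil$ rounds, obtains the average reward $\bar y_j$, and sets
   $$\mathcal C_t^{k,\gamma}=\Big\{\theta:\ \|\theta\|\le1,\quad h\,\theta^\top Q_t\theta\le\widehat s_t,\quad \max_j(b_j^\top\theta-\bar y_j)^2\le\frac{2\iota k}{dh}\Big\}.\tag{3}$$

3. **Eliminate.** Put $\mathcal C_t=\bigcap_{k,\gamma}\mathcal C_t^{k,\gamma}$. If it is nonempty, replace $A_t$ by $\bigcup_{\theta\in\mathcal C_t}\operatorname{argmax}_{x\in A_t}x^\top\theta$.

---

Lemma 3.2 shows that the designs in Steps 1 and 2(c) exist. The active sets remain compact because $\mathcal C_t$ is compact. Each step uses the same deterministic number of rounds on every task, so the tasks stay synchronized. The pass over $t$ in Step 2(a) is a computation and uses no rounds.

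### 3.1. Construction of Confidence Sets

With $A_t$ the active set before elimination, define the width
$$\omega_t=\max\{x^\top(\theta-\theta'):\ x\in A_t,\ \theta,\theta'\in\mathcal C_t\}.$$

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, the following holds with probability at least $1-\delta$. In every completed epoch $h$, we have $\theta_t^\star\in\mathcal C_t$ for all $t$. Moreover, for every $r\in[d]$ and every group $S$, with $m=|S|$,*
$$\sum_{t\in S}\omega_t\le C\sqrt{\frac{\iota}{dh}}\,F(m,r)+CL\sqrt{dm}\,\mathcal E_r(S).$$

The proof uses three lemmas. The first provides the designs.

**Lemma 3.2.** *Let $A\subset\mathbb R^d$ be nonempty and compact, and let $k\ge1$. Suppose $Q,\Gamma\succeq0$, $\operatorname{rank}\Gamma\le k$, and $4xx^\top\preceq Q+\Gamma$ for all $x\in A$. Then there are $b_1,\dots,b_{4k}\in A$, with repetitions allowed, such that $xx^\top\preceq Q+\sum_jb_jb_j^\top$ for all $x\in A$.*

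*Proof.* Restrict all quadratic forms to $\operatorname{range}(Q)+\operatorname{span}(A)$. On this space $Q+\Gamma$ is positive definite, so $\dim\ker Q\le k$. Hence some choice of $4k$ points makes $V=Q+\sum_jb_jb_j^\top$ invertible. Choose the points to maximize $\det V$.

Given $x\in A$, put $b_{4k+1}=x$ and $V'=V+xx^\top$. Take a $V'$-orthonormal basis $(v_i)$ in which all but at most $k$ vectors lie in $\ker\Gamma$. Then
$$b_j^\top V'^{-1}b_j=\sum_i(b_j^\top v_i)^2.$$
Each exceptional $v_i$ contributes at most $1$ after summing over $j$. On $\ker\Gamma$ we have $4(b_j^\top v)^2\le v^\top V'v$, so the other basis vectors together contribute at most $1/4$ for each $j$. Therefore
$$\sum_{j=1}^{4k+1}b_j^\top V'^{-1}b_j\le k+\frac{4k+1}4\le\frac{4k+1}2.$$
Remove a point whose term is at most $1/2$. The resulting determinant is at least $\frac12(1+x^\top V^{-1}x)\det V$. Maximality gives $x^\top V^{-1}x\le1$, which is the claim. ∎

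Step 1 uses the lemma with $Q=0$, $\Gamma=4L^2I$ and $k=d$. Step 2(c) uses it with $Q=4Q_t$ and $\Gamma=4\Phi_t^\top P_t(\widehat B_t)\Phi_t$.

In the next two lemmas, probabilities are conditional on everything that precedes the step in question. The first shows that the proposals compete with every fixed subspace on every group.

**Lemma 3.3.** *In Step 2(a), with probability at least $1-(T+3)e^{-\iota}$, every $B\in\mathcal N_k$ and every group $S$ satisfy, with $m=|S|$,*
$$\sum_{t\in S}s_t(\widehat B_t)\le3\sum_{t\in S}s_t(B)+4\gamma km+\frac{10\iota(dk+m)}{\gamma}.$$

*Proof.* Fix $t$ and $B$. Write $P=P_t(B)$, $\mu=\sqrt h\,\Phi_t\theta_t^\star$, $\zeta=(I-P)\mu$ and $s=\|\zeta\|^2=s_t(B)$. Let $\xi,\xi'$ be the noises of the two sweeps. Then
$$z_t^\top Pz_t'=\big[\|\mu\|^2+\mu^\top(\xi+\xi')\big]-s_t(B)+Z_t(B),\qquad Z_t(B)=\xi^\top P\xi'-\zeta^\top(\xi+\xi').$$
The bracket does not depend on $B$. Thus $\nu_t(B)=\pi_t(B)E_t(B)/\bar E_t$, where
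$$E_t(B)=e^{\gamma(Z_t(B)-s_t(B))},\qquad \bar E_t=\sum_B\pi_t(B)E_t(B).$$

Let $|a|\le1/2$, and let $g$ be an independent standard Gaussian vector. Integrating first over $\xi'$ and then over $\xi$, and using $P\zeta=0$, gives
$$\begin{aligned}
\mathbb Ee^{aZ_t(B)}&\le e^{a^2s/2}\,\mathbb Ee^{-a\zeta^\top\xi+a^2\|P\xi\|^2/2}
=e^{a^2s/2}\,\mathbb Ee^{a\xi^\top(Pg-\zeta)}\\
&\le e^{a^2s}(1-a^2)^{-k/2}\le e^{a^2(s+k)}.
\end{aligned}\tag{4}$$

We derive three inequalities. First, $\pi_t$ depends only on the sweeps of earlier tasks, so it is independent of $Z_t$. By (4) and $\gamma\le1/2$,
$$\mathbb E\big[\bar E_t\,e^{\gamma s_t(\widehat B_t)/2}\big]=\mathbb E\sum_B\pi_t(B)e^{\gamma Z_t(B)-\gamma s_t(B)/2}\le e^{\gamma^2k}.$$
By Markov's inequality, except with probability $Te^{-\iota}$,
$$\tfrac\gamma2s_t(\widehat B_t)\le-\log\bar E_t+\gamma^2k+\iota\quad\text{for all }t.\tag{5}$$

Second, the update gives, for every $B$ and $S$,
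$$1\ge\pi_{T+1}(B)=\frac1{|\mathcal N_k|}\prod_{t=1}^T\frac{T+E_t(B)/\bar E_t}{T+1}\ge\frac{e^{-1}}{|\mathcal N_k|(T+1)^m}\prod_{t\in S}\frac{E_t(B)}{\bar E_t}.$$
Here each task outside $S$ contributes a factor of at least $T/(T+1)$, whatever its data. Taking logarithms,
$$-\sum_{t\in S}\log\bar E_t\le\gamma\sum_{t\in S}\big(s_t(B)-Z_t(B)\big)+(dk+m)\iota+1.\tag{6}$$

Third, the $Z_t(B)$ are independent across tasks. Apply (4) with $a=-\gamma$ and Markov's inequality, allowing failure probability $e^{-\iota}T^{-|S|}/|\mathcal N_k|$ for the pair $(B,S)$. Since $\sum_ST^{-|S|}\le e$, except with probability $3e^{-\iota}$ all pairs satisfy
$$-\gamma\sum_{t\in S}Z_t(B)\le\gamma^2\sum_{t\in S}\big(s_t(B)+k\big)+(dk+m+1)\iota.\tag{7}$$
Sum (5) over $S$, insert (6) and (7), and multiply by $2/\gamma$. ∎

A task does not know whether its proposal is good, so it must measure the misfit. The residual of a sweep has order $d$ degrees of freedom, and its squared norm fluctuates by order $\sqrt d$. Uneven sampling reduces this to $\sqrt k$.

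**Lemma 3.4.** *Fix a task $t$ and a subspace $B$ of dimension at most $k\in[d]$. Using a deterministic number of rounds, at most $Cdh\iota^2$, and playing only rows of $\Phi_t$, one can compute $\widehat s$ such that, with probability at least $1-e^{-\iota}$,*
$$s_t(B)\le\widehat s\le C\big(s_t(B)+\sqrt k+\iota\big).$$

*Proof.* Use $P,\zeta,s$ as in the preceding proof. Define a distribution on $[4d]$ by
$$p_i=\frac{P_{ii}+k/(4d)}{\operatorname{tr}P+k}\ge\max\Big\{\frac{P_{ii}}{2k},\frac1{8d}\Big\}.$$
Put $M=3200d$ and $j^+=\max\{j,k\}$.

One *trial* draws $I_1,\dots,I_M$ independently from $p$. For each $j$, it plays row $I_j$ for $\lceil8dh/j^+\rceil$ rounds, with average reward $\bar y_j$. It also makes a fresh sweep $z$ and forms
$$U_j=\frac{\sqrt h\,\bar y_j-(Pz)_{I_j}}{\sqrt{j^+p_{I_j}}}.$$
It repeats all these plays, including the sweep, with the same indices to obtain $U_j'$. The trial returns
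$$\widehat\Psi=\sum_{j\le k}U_jU_j'+\max_{k<j\le M}U_j^2.$$
Summing the harmonic series shows that a trial takes at most $Cdh\iota$ rounds.

Given the indices, $U_j$ has mean $u_j=\zeta_{I_j}/\sqrt{j^+p_{I_j}}$. Put $W=\sum_{j\le k}u_j^2$ and $\Psi=W+\max_{j>k}u_j^2$.

*Comparison of $\Psi$ with $s$.* We claim that
$$s/400\le\Psi\le200s\quad\text{with probability at least }0.94.\tag{8}$$
This is clear if $s=0$. Otherwise, the variables $Y_j=\zeta_{I_j}^2/(sp_{I_j})$ are independent copies of a variable $Y\in[0,8d]$ with mean $1$, and $u_j^2=sY_j/j^+$. We have $\mathbb P(W>100s)\le0.01$ and $\sum_{j\ge1}\mathbb P(Y>100j)\le0.01$. This gives the upper bound, except with probability $0.02$.

For the lower bound, suppose first that $\mathbb E\min\{Y,k/400\}\ge1/2$. The average of $k$ copies of this truncated variable has variance at most $1/400$. Chebyshev's inequality gives $W\ge s/4$, except with probability $0.04$.

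In the remaining case, $\mathbb E(400Y-k)_+>200$. Since $400Y\le M$,
$$\sum_{k<j\le M}\mathbb P(400Y\ge j)=\mathbb E(\lfloor400Y\rfloor-k)_+\ge199.$$
By independence, some $j>k$ has $u_j^2\ge s/400$, except with probability $e^{-199}$. This proves (8).

*Comparison of $\widehat\Psi$ with $\Psi$.* Given the indices, $U_j-u_j$ is sub-Gaussian with variance proxy at most $1+P_{I_jI_j}/(j^+p_{I_j})\le3$. Thus $\max_j(U_j-u_j)^2\le C\iota$ with probability at least $0.99$. On that event, all $j$ satisfy
$$\tfrac12u_j^2-C\iota\le U_j^2\le2u_j^2+C\iota.$$

The vectors $(U_j)_{j\le k}$ and $(U_j')_{j\le k}$ are conditionally independent. Both conditional covariance matrices are dominated by the matrix $\Omega$ with entries
$$\Omega_{jl}=\mathbb 1\{j=l\}+\frac{P_{I_jI_l}}{k\sqrt{p_{I_j}p_{I_l}}}.$$
Its diagonal entries are at most $3$. Each off-diagonal entry has second moment $\|P\|_F^2/k^2\le1/k$. Hence $\mathbb E\|\Omega\|_F^2\le10k$.

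The sum $\sum_{j\le k}U_jU_j'$ has conditional mean $W$ and conditional variance at most $2W\|\Omega\|_F+\|\Omega\|_F^2$. By Markov's and Chebyshev's inequalities, with probability at least $0.98$,
$$\Big|\sum_{j\le k}U_jU_j'-W\Big|\le C\big(k^{1/4}\sqrt W+\sqrt k\big)\le\frac W2+C\sqrt k.$$

Combining these estimates, there is an absolute constant $C_0$ such that, with probability at least $0.9$,
$$s/800-C_0(\sqrt k+\iota)\le\widehat\Psi\le400s+C_0(\sqrt k+\iota).$$
By Hoeffding's inequality, the median of $4\iota+1$ independent trials satisfies the same bounds, except with probability $e^{-\iota}$. Take $\widehat s=800\big(\text{median}+C_0(\sqrt k+\iota)\big)$. ∎

*Proof of Theorem 3.1.* In Step 2(c), each inequality $(b_j^\top\theta_t^\star-\bar y_j)^2\le2\iota k/(dh)$ fails with probability at most $2e^{-\iota}$. Together with Lemmas 3.3 and 3.4, the failure probability for one epoch and one pair $(k,\gamma)$ is at most
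$$(2T+3+8kT)e^{-\iota}\le13dTe^{-\iota}.$$
There are at most $N$ epochs and $d^2$ pairs, so no failure occurs with probability at least $1-\delta$. We work on this event. Since $h\,\theta_t^{\star\top}Q_t\theta_t^\star=s_t(\widehat B_t)\le\widehat s_t$, every set (3) contains $\theta_t^\star$.

Fix $S$ and $r$, and choose $k\in\mathcal K$ with $r\le k\le2r$. Let $B^\star$ attain $\mathcal E_r(S)$. Rounding an orthonormal basis of $B^\star$ to the net gives $B\in\mathcal N_k$ with
$$\operatorname{dist}(\theta_t^\star,B)\le\operatorname{dist}(\theta_t^\star,B^\star)+\frac{\sqrt d}{3dLN}.$$
Since $\|\Phi_t\|^2\le4dL^2$ and $h\le N$, it follows that $\sum_{t\in S}s_t(B)\le8dL^2h\,\mathcal E_r(S)^2+m$.

Choose $\gamma\in\mathcal G$ within a factor two of $\frac12\min\{1,\sqrt{(dk+m)/(km)}\}$. This is possible because that number lies in $[1/(2\sqrt d),1/2]$. For this pair $(k,\gamma)$, Lemmas 3.3 and 3.4 give
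$$\sum_{t\in S}\widehat s_t\le C\iota\big(m\sqrt r+r\sqrt{dm}+dr\big)+CdL^2h\,\mathcal E_r(S)^2.$$
Applying (2) to the difference of two points of (3) gives
$$\omega_t^2\le\frac{16\widehat s_t}h+\frac{32\iota k^2}{dh}.$$
By the Cauchy–Schwarz inequality,
$$\Big(\sum_{t\in S}\omega_t\Big)^2\le\frac{C\iota}{dh}\Big(m^2r^2+m^2d\sqrt r+r(dm)^{3/2}+d^2rm\Big)+CL^2dm\,\mathcal E_r(S)^2.$$
Taking square roots proves the theorem. ∎

**Remark:** The validity of $\mathcal C_t$ rests only on task $t$'s own samples in Steps 2(b) and 2(c). The other tasks affect its width, but they cannot invalidate it.

### 3.2. Regret Analysis

**Theorem 3.5.** *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, GroupRep satisfies*
$$\mathcal R_N(S)\le C\iota^4\Big(F(m,r)\sqrt N+Lm\min\{d,N\}\Big)+CLN\sqrt{dm}\,\mathcal E_r(S)$$
*simultaneously for all $r\in[d]$ and all groups $S$, where $m=|S|$. In particular, for constant $L$, every group of rank at most $r$ has regret $\widetilde O(F(m,r)\sqrt N)$.*

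*Proof.* Work on the event of Theorem 3.1. Since $\theta_t^\star\in\mathcal C_t$, an optimal action $x_t^\star$ is never eliminated. Any surviving action $x$ is optimal over the previous active set for some $\theta\in\mathcal C_t$. Therefore
$$(x_t^\star-x)^\top\theta_t^\star\le(x_t^\star-x)^\top(\theta_t^\star-\theta)\le2\omega_t.\tag{9}$$

Let $n_h$ be the number of rounds played in epoch $h$. There are at most $C\iota^2$ pairs $(k,\gamma)$, so $n_h\le\min\{N,Cdh\iota^4\}$. The first epoch contributes at most $2Lmn_1\le C\iota^4Lm\min\{d,N\}$.

Every action played in epoch $2h$ survived epoch $h$. By (9) and Theorem 3.1, epoch $2h$ contributes at most
$$Cn_{2h}\sqrt{\frac\iota{dh}}\,F(m,r)+Cn_{2h}L\sqrt{dm}\,\mathcal E_r(S).$$
The two bounds on $n_{2h}$ give $n_{2h}/\sqrt{dh}\le C\iota^2\sqrt N$. Sum over the at most $C\iota$ epochs and use $\sum_hn_h=N$. The last assertion follows from $m\min\{d,N\}\le m\sqrt{dN}\le F(m,r)\sqrt N$. ∎

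**Remark (comparison):** The third term of (1) is the geometric mean of $m\sqrt{dr}$ and $d\sqrt{rm}$. Hence $F(T,r)\sqrt N$ never exceeds the rate of [4] by more than a constant. For $m\ge dr$, the second term dominates the last two, which gives the rate stated in the introduction.

If the noise is $\sigma$-sub-Gaussian and $\|\theta_t^\star\|\le u$, with $\sigma$ and $u$ known, rescaling gives
$$\mathcal R_N([T])=\widetilde O\big(\sigma F(T,r)\sqrt N+LuT\min\{d,N\}\big)$$
for a parameter matrix of rank $r$. Thus the $\sqrt N$ term is proportional to the noise level, and the term $\sigma_{\max}^\star\sqrt{drNT}$ of [1] is replaced by a start-up cost.

**Remark (consequences):** For constant $L$, the following all hold in the same run.

- *No negative transfer.* Taking $S=\{t\}$, every task has regret $\widetilde O(d\sqrt N)$.
- *Individual regret.* In a group of rank $r$, all but at most $dr$ tasks have regret $\widetilde O((r+d^{1/2}r^{1/4})\sqrt N)$ each. To see this, apply the theorem to the $dr$ members with the largest regret.
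- *Clusters and outliers.* If the tasks split into groups of sizes $m_j$ and ranks $r_j$, together with $q$ arbitrary tasks, the total regret is $\widetilde O((\sum_jF(m_j,r_j)+qd)\sqrt N)$. This holds for the best such split, even when the parameter matrix has full rank.

## 4. Lower Bound

Let $F_0(m,r)=mr+md^{1/2}r^{1/4}+d\sqrt{rm}$. The first and last terms are known lower bounds for a single group [3, 4], and we rederive them for completeness. The middle term is new. It is the cost of finding out which subspace a task belongs to.

**Theorem 4.1.** *Let $1\le r\le\min\{d,m\}$, $N\ge4d^2$ and $T\ge Cmd^2\log(2d)$. Let every action set be the unit ball, and let the noise be standard Gaussian. For every algorithm, even one that knows $m$ and $r$, there are parameters of norm at most $1$ with the following properties. The tasks split into at most $2T/m$ groups, each of size at most $m$ and rank at most $r$, and*
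$$\mathbb E\,\mathcal R_N([T])\ge c\,\frac Tm\,F_0(m,r)\sqrt N.$$
*In particular, one of these groups has expected regret at least $\frac c2F_0(m,r)\sqrt N$.*

*Proof.* The first three steps concern one task and an arbitrary randomized algorithm.

*Step 1: a Gaussian reference model.* Fix $0<\lambda\le d/16$ and put $\tau=\sqrt{\lambda/N}$. Let $\mathbb P_0$ be the law under which the parameter is $\tau g$, with $g\sim\mathsf N(0,I_d)$. Given the history $H=(x_n,y_n)_{n\le N}$, the posterior of $g$ is $\mathsf N(\bar g,\Sigma)$, where $\Sigma=(I+\tau^2\sum_nx_nx_n^\top)^{-1}$. The eigenvalues $\alpha_i\in[0,1)$ of $I-\Sigma$ satisfy
$$\sum_i\frac{\alpha_i}{1-\alpha_i}\le\lambda,\qquad\text{so}\qquad\mathbb E_0\|\bar g\|^2=\mathbb E_0\sum_i\alpha_i\le\lambda.\tag{10}$$
Let $\ell_H(g)$ be the ratio of the posterior density to the prior density. By Bayes' rule, it is also the likelihood ratio of $H$ under parameter $\tau g$ relative to $\mathbb P_0$.

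With $\bar x=N^{-1}\sum_nx_n$, define
$$\theta(g)=\tau g\,\mathbb 1\{\|g\|\le8\sqrt d\},\qquad f_H(g)=\frac{\|g\|-\bar x^\top g}{16\sqrt d}\,\mathbb 1\{\|g\|\le8\sqrt d\}\in[0,1].$$
We have $\|\theta(g)\|\le2d/\sqrt N\le1$. For fixed $v\in\mathbb R^d$, the expected regret at parameter $\theta(v)$ equals
$$16\sqrt{\lambda dN}\;\mathbb E_0[\ell_H(v)f_H(v)].\tag{11}$$

Now $\mathbb E\|g\|\ge\sqrt{2d/\pi}\ge\frac34\sqrt d$, and $\mathbb E_0[\bar x^\top g]\le\mathbb E_0\|\bar g\|\le\sqrt d/4$. The truncation loses at most $2\,\mathbb E\|g\|^2/(8\sqrt d)=\sqrt d/4$. Hence
$$\mathbb E_0f_H(g)\ge2^{-6}.\tag{12}$$
In particular, for $\lambda=d/16$, the random parameter $\theta(g)$ forces Bayes regret at least $d\sqrt N/16$.

*Step 2: a second-moment bound.* From now on, set $\lambda=\sqrt r/16$. Let $G\in\mathbb R^{d\times r}$ have independent standard Gaussian entries, and let $w$ be uniform on $\{\pm r^{-1/2}\}^r$, both independent of $H$. We claim that
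$$\mathbb E_0\,\mathbb E_G\big(\mathbb E_w\ell_H(Gw)\big)^2\le4.\tag{13}$$

Let $w'$ be an independent copy of $w$ and put $\rho=w^\top w'$. Given $w,w'$, the vectors $Gw,Gw'$ are standard Gaussian with cross-covariance $\rho I$. In an eigenbasis of $\Sigma$, integration over their independent sum and difference gives
$$\mathbb E_G[\ell_H(Gw)\ell_H(Gw')]=\prod_i(1-\rho^2\alpha_i^2)^{-1/2}\cdot\exp\Big(\sum_i\frac{\rho\,\bar g_i^2}{1+\rho\alpha_i}\Big).\tag{14}$$
Since $1-\rho^2\alpha_i^2\ge1-\rho^2\alpha_i\ge(1-\alpha_i)^{\rho^2}$, the product is at most $e^{\rho^2\lambda/2}$ by (10). For $\rho\le0$, the exponential is at most $1$.

For $\rho>0$, put $\beta=\rho+\rho^2\lambda$. Then $1/\rho-1/\beta=\lambda/(1+\rho\lambda)\ge\lambda/(1+\lambda)\ge\alpha_i$, and so
$$\frac\rho{1+\rho\alpha_i}\le\frac\beta{1+2\beta\alpha_i}.$$
Evaluating $\mathbb E\exp(\frac{\beta}{1+2\beta}\|g\|^2)=(1+2\beta)^{d/2}$ by conditioning on $H$ yields the identity
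$$\mathbb E_0\Big[\prod_i(1+2\beta\alpha_i)^{-1/2}\cdot\exp\Big(\sum_i\frac{\beta\,\bar g_i^2}{1+2\beta\alpha_i}\Big)\Big]=1.$$
This identity holds however the actions are chosen. Its product is at least $e^{-\beta\lambda}$, so the exponential in (14) has mean at most $e^{\beta\lambda}$.

For either sign of $\rho$, the $\mathbb P_0$-mean of (14) is therefore at most
$$\exp\big(|\rho|\lambda+\rho^2\lambda^2+\rho^2\lambda/2\big)\le\exp(1+r\rho^2/4).$$
The variable $\sqrt r\rho$ is $1$-sub-Gaussian, so $\mathbb Ee^{r\rho^2/4}\le\sqrt2$. This proves (13).

*Step 3: one family of subspaces for all algorithms.* Define
$$Y_H(G)=\mathbb E_w\big[\ell_H(Gw)\,(f_H(Gw)-2^{-7})_+\big].$$
Let $\mathcal H$ be the set of histories satisfying
$$\mathbb E_GY_H\ge2^{-8},\qquad\mathbb E_GY_H^2\le2^{12},\qquad\|\bar g\|^2\le2^{10}d.$$
This set does not depend on the algorithm. The quantity $\mathbb E_GY_H$ is the posterior mean of $(f_H(g)-2^{-7})_+$. It lies in $[0,1]$, and its mean is at least $2^{-7}$ by (12). Thus the first condition has probability at least $2^{-8}$. By (13) and (10), each of the others fails with probability at most $2^{-10}$. Hence $\mathbb P_0(\mathcal H)\ge2^{-9}$ for every algorithm.

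For $H\in\mathcal H$, the function $\log\ell_H$ is a quadratic polynomial with $O(d^2)$ coefficients, each of size at most $Cd^2$. Partition the possible coefficients and coordinates of $\bar x$ into cells of side $c/d^3$, and keep one history from each occupied cell. This gives $\mathcal H_0\subseteq\mathcal H$ with $\log|\mathcal H_0|\le Cd^2\log(2d)$.

If $H_0$ represents the cell of $H$, then $|\log\ell_H-\log\ell_{H_0}|\le1$ and $|f_H-f_{H_0}|\le2^{-7}$ on the ball of radius $8\sqrt d$. Consequently, on all of $\mathbb R^d$,
$$\ell_Hf_H\ge e^{-1}\ell_{H_0}\,(f_{H_0}-2^{-7})_+.\tag{15}$$

For independent copies $Y_j$ of a nonnegative variable $Y$, the inequality $e^{-y}\le1-y+y^2/2$ and Chernoff's method give
$$\mathbb P\Big(\frac1J\sum_{j\le J}Y_j\le\frac{\mathbb EY}2\Big)\le\exp\Big(-\frac{J(\mathbb EY)^2}{8\,\mathbb EY^2}\Big).$$
Take $J=\lceil Cd^2\log(2d)\rceil$. A union bound shows that there are fixed matrices $G_1,\dots,G_J$ with $J^{-1}\sum_jY_{H_0}(G_j)\ge2^{-9}$ for all $H_0\in\mathcal H_0$.

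Let $\Pi$ be the law of $\theta(G_jw)$, with $j$ uniform on $[J]$. It is supported on $J$ subspaces of dimension at most $r$. By (11) and (15), every algorithm has Bayes regret under $\Pi$ at least
$$16\sqrt{\lambda dN}\cdot\mathbb P_0(\mathcal H)\cdot2^{-9}e^{-1}\ge c\,d^{1/2}r^{1/4}\sqrt N.\tag{16}$$

*Step 4: many tasks.* When parameters are drawn independently, a multi-task algorithm induces a randomized algorithm for any one task, because the others can be simulated. The same applies to a block of $q$ tasks with a common parameter, viewed as one task with horizon $qN$. We use three priors.

1. Draw all parameters independently from $\Pi$. By (16), the total Bayes regret is at least $cTd^{1/2}r^{1/4}\sqrt N$. Cutting the $J$ clusters into pieces of size at most $m$ gives at most $T/m+J\le2T/m$ groups.

2. Draw all parameters independently from the prior at the end of Step 1, in dimension $r$ and on the first $r$ coordinates. The total Bayes regret is at least $Tr\sqrt N/16$. Any split into $\lceil T/m\rceil$ groups of size at most $m$ is admissible.

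3. Form $\lfloor T/m\rfloor$ groups of size $m$, and put any remaining tasks in one group with parameter zero. Split each full group into $r$ blocks of size at least $m/(2r)$. Give each block an independent parameter from the prior at the end of Step 1, for the block's horizon. The total Bayes regret is at least $c(T/m)\,d\sqrt{rmN}$.

The largest of these three bounds is at least $c(T/m)F_0(m,r)\sqrt N$. Some realization of the corresponding prior has at least this expected regret. ∎

**Remark:** The only term of $F$ missing from $F_0$ is
$$r^{1/2}(dm)^{3/4}=r^{1/8}\big(md^{1/2}r^{1/4}\cdot d\sqrt{rm}\big)^{1/2}.$$
It is at most $d\sqrt{rm}$ when $m\le d$, and at most $md^{1/2}r^{1/4}$ when $m\ge dr$. In these ranges, Theorems 3.5 and 4.1 match up to logarithms, both for one group and for the total regret. In particular, for $m\ge dr$, the minimax total regret over the clustered instances of Theorem 4.1 is
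$$\widetilde\Theta\big(T(r+d^{1/2}r^{1/4})\sqrt N\big).$$
The lower bound uses many groups. It does not assert optimality when all $T$ tasks lie in one subspace.

## 5. Conclusion

GroupRep gives every group of tasks a regret bound in terms of its own size and rank, without being told the groups or the ranks. For large groups, it lowers the regret per task from $\widetilde O(\sqrt{drN})$ to $\widetilde O((r+d^{1/2}r^{1/4})\sqrt N)$, and this rate is optimal among guarantees for all groups. A gap of at most $r^{1/8}$ remains for $d<m<dr$. The proposal step enumerates exponentially many subspaces, so the results are statistical and we report no simulations. We leave efficient algorithms and changing action sets open.
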